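# Learning Feature-Dependent Valuations from the Winner's Identity: A Polynomial-Time Learner and Nonasymptotic Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated auctions in which each bid is a bidder-specific linear function of the item's features plus noise from a bidder-specific unknown distribution. A learner sets reserve prices and sees only who wins. Blum, Mansour, and Morgenstern (2015) asked whether this model is learnable. We show that it is, properly and in polynomial time, under every distribution of items. The sample size grows as $\varepsilon^{-3}$ in the accuracy $\varepsilon$ up to log factors, which is optimal even without features. It is only polylogarithmic in the Lipschitz constant of the noise CDFs. Lower bounds show that a logarithmic dependence on this constant is necessary, and that nonadaptive reserve prices require a linear one.

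## 1 Introduction

Auctions often reveal little beyond their outcome. An outsider to an advertising market can see which advertisement was shown and can enter a bid of their own, but sees neither the other bids nor the price. Such an observer would still like to know how each participant values an item, and how this changes from one item to the next.

Blum et al. (2015) formalize this task. There are $k$ bidders with independent bids whose CDFs are $L$-Lipschitz. In each round the learner sets a reserve price and is told who won, or that no bid exceeded the reserve. Bids that almost never win cannot be learned. The goal is therefore to estimate each CDF to within $\varepsilon$ on the *effective support*, the set of prices that exceed all bids with probability at least $\gamma$. For identical items, Blum et al. show that $\widetilde O(k^8L^8\gamma^{-10}\varepsilon^{-6})$ auctions suffice. Cherapanamjeri et al. (2022, Theorem 2.9) reduce this to $\widetilde O(k\gamma^{-6}\varepsilon^{-5})$.

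For items with feature vectors $x\in\mathbb R^d$, Blum et al. solve two special cases. In one, bidder $i$ bids exactly $\langle w_i,x\rangle$. In the other, bidder $i$ bids $\langle w,x\rangle+Z_i$, with private noise $Z_i$ and a vector $w$ shared by everyone. In Section 4 of the arXiv version, they leave open whether the common generalization
$$\text{bid of bidder } i=\langle w_i,x\rangle+Z_i \tag{1}$$
is learnable when all the vectors and noise distributions are unknown. The obstacle is selection bias: given that a bidder wins, the distribution of their noise depends on $x$.

To our knowledge this question has remained open, and existing methods each need something that model (1) lacks. With one bidder, a uniformly random reserve reduces the problem to linear regression (e.g., Fan et al., 2024), but competition breaks this reduction. Algorithms for regression under self-selection observe the largest response and assume Gaussian noise (Cherapanamjeri et al., 2023). Rank estimators for censored regression allow unknown noise (Tsiatis, 1990; Fygenson & Ritov, 1994). However, they also need the winning bid, and their classical guarantees are asymptotic. Applying the product-limit estimator of Kaplan & Meier (1958) to nearby feature vectors (Beran, 1981) takes a sample size exponential in the dimension.

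In this paper, we prove that model (1) is learnable. For each bidder, our learner outputs a vector and a CDF that predict the bid distribution to within $\varepsilon$ on the entire effective support, for all but an $\alpha$ fraction of items. It runs in polynomial time and uses
$$\widetilde O\Big(\frac{k\,d^{19/2}}{\varepsilon^{3}\alpha^{6}\gamma^{6}}\Big)$$
auctions, where $L$ enters only through log factors. The item distribution may be degenerate, and the noise may be multimodal with exponentially narrow spikes. The exponent of $\varepsilon$ is optimal. We make no such claim for the other exponents.

The learner compares pairs of items using truncated versions of the statistic of Gehan (1965), whose monotonicity in censored regression is due to Fygenson & Ritov (1994). We show that these comparisons can be estimated from winner identities, and that they detect prediction errors with only a polylogarithmic loss. They then supply cuts for an ellipsoid method. Adaptively rescaling the data is an idea from noise-tolerant halfspace learning (Cohen, 1997; Dunagan & Vempala, 2008), and Cohen et al. (2020) use ellipsoids for feature-based pricing with one buyer.

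## 2 Model and Estimator

**Model.** We learn one bidder at a time, called the *target*. Rounds are independent and proceed as follows:

1. An item $X\sim P$ is shown to the learner, who picks a reserve $r$.
2. The target bids $V=\langle w^*,X\rangle+Z$, where $Z$ has CDF $F$.
3. The highest rival bid is $R$, with conditional CDF $G(\cdot|X)$. If there are no rivals, then $R=-\infty$ and $G\equiv1$.
4. The learner sees whether the item is *unsold* ($\max\{V,R\}\le r$) and whether the *target wins* ($V>\max\{R,r\}$).

Item $x$ is unsold at reserve $p$ with probability $H(p|x):=F(p-\langle w^*,x\rangle)\,G(p|x)$.

Since $w^*$ need not be identifiable, we measure prediction error. The following criterion combines those that Blum et al. use in their special cases. A vector $\widehat w$ and a CDF $\widehat F$ are *$(\varepsilon,\gamma,\alpha)$-accurate* if
$$\mathbb P_{X\sim P}\Big(\sup_{p:\,H(p|X)\ge\gamma}\big|\widehat F(p-\langle\widehat w,X\rangle)-F(p-\langle w^*,X\rangle)\big|>\varepsilon\Big)\le\alpha .$$

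**Parameters.** Let $\delta$ be the allowed failure probability, and let $\ell_0$ be a sufficiently large absolute integer constant. Set
$$\ell:=\ell_0+\Big\lceil\log\frac{dL}{\varepsilon\alpha\gamma\delta}\Big\rceil,\qquad \tau:=\frac{\varepsilon\alpha^2\gamma^2}{\ell^2},\qquad \eta:=\frac{\tau}{L\ell^6},\qquad \rho:=\frac1{\ell^2d^{3/2}},$$
$$\beta:=\frac{\tau\rho}{\ell^{11}},\qquad m:=\Big\lceil\frac{\ell d}{\beta}\Big\rceil,\qquad N:=m^2\ell^2,\qquad r_0:=\frac{\eta\beta}{8m\ell d}.$$
A *batch at $(w,s)$* consists of $N$ fresh auctions with reserve $\langle w,X\rangle+s$.

**The learner.** There are four components.

*Quantile grid for $w$.* Put $s_0=-2$ and $s_m=3$. For each $0<j<m$, bisect $[-2,3]$ as follows. Run a batch at $(w,\text{midpoint})$. Keep the left half if the unsold fraction is at least $j/m$, and keep the right half otherwise. When the interval has length at most $1/(16Lm)$, let $s_j$ be its left endpoint.

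*Pairwise contrasts for $(w,B)$.* For an invertible matrix $B$ and signed measures $\nu,\nu'$, define
$$\psi(x,y):=\frac{B^\top(x-y)}{\max\{\|B^\top(x-y)\|,\eta\}},\qquad \psi[\nu,\nu']:=\iint\psi(x,y)\,\nu(dx)\,\nu'(dy).$$
Build the grid for $w$, and run two new batches at each $(w,s_l)$. Let $\widehat{\mathsf A}_l$ put mass $1/N$ on each item of the first batch that the target wins. Let $\widehat{\mathsf H}_l$ put mass $1/N$ on each unsold item of the second batch. The contrasts are
$$\widehat v_j:=2\sum_{l=j+1}^m\psi\big[\widehat{\mathsf A}_{l-1}-\widehat{\mathsf A}_l,\ \widehat{\mathsf H}_l\big],\qquad j=0,\dots,m. \tag{2}$$

*Ellipsoid search.* Maintain the ellipsoid $\{\mu+B\theta:\|\theta\|\le1\}$, starting from $\mu=0$ and $B=2I$. A *trial* draws $\xi\sim\mathcal N(0,I_d)$ and sets $w=\mu+\rho B\xi$. Then:

1. If $\|\xi\|>\ell\sqrt d$, the trial is *idle*.
2. Otherwise, if $\|w\|>2$, cut along $\widehat v=-B^\top w$.
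3. Otherwise, let $\widehat v$ be the longest contrast for $(w,B)$. Cut along $\widehat v$ if $\|\widehat v\|\ge\beta$. If not, the trial is idle.

With $q=\widehat v/\|\widehat v\|$, a cut is the update
$$\mu\leftarrow\mu+\frac{Bq}{2(d+1)},\qquad B\leftarrow\sqrt{1+\tfrac1{2d^2}}\;B\Big(I-\Big(1-\sqrt{\tfrac d{d+1}}\Big)qq^\top\Big). \tag{3}$$
After $\ell^2$ consecutive idle trials, return $\widehat w=\mu$. Give up if the number of cuts exceeds $T:=11d^2\log(2/r_0)$.

*Pooled CDF estimate.* Build the grid for $\widehat w$, and run one new batch at each $(\widehat w,s_l)$. Let $\widehat a_l$ be the largest fraction of auctions won by the target in any of the batches $l,\dots,m$. Output
$$\widehat F(s):=\mathbf 1\{s\ge s_0\}\exp\Big(-\sum_{l\ge1:\ s_l>s}\frac{\widehat a_{l-1}-\widehat a_l}{l/m}\Big). \tag{4}$$

## 3 Theoretical Guarantees

We use three assumptions.

- **A1.** *We have $\|w^*\|\le1$ and, almost surely, $\|X\|\le1$, $V\in[0,1]$, and $R\le1$.* This is the normalization of Blum et al. Nothing else is required of $P$. A reserve outside $[0,1]$ can be clipped without changing the outcome.

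- **A2.** *The noise $Z$ is independent of $(X,R)$.* The rivals' bids may be correlated with each other and nonlinear in $X$.

- **A3.** *The functions $F$ and $G(\cdot|x)$ are $L$-Lipschitz for a known $L\ge1$.* This rules out ties. Densities may vanish or be discontinuous.

Running time is counted in operations on real numbers. All proofs are in the appendix.

**Theorem 3.1** (One bidder against arbitrary rivals). *Under Assumptions A1–A3, let $\varepsilon,\gamma,\alpha,\delta\in(0,1)$. For an absolute constant $C$, the learner of Section 2 uses at most*
$$n=\frac{d^{19/2}\,\ell^{C}}{\varepsilon^3\alpha^6\gamma^6}$$
*auctions and time polynomial in $n$. With probability at least $1-\delta$, its output is $(\varepsilon,\gamma,\alpha)$-accurate.*

The probability $\delta$ pays for three bad events:

1. A grid or contrast computed during the search is inaccurate.
2. The center of the ellipsoid predicts poorly, but none of $\ell^2$ random perturbations exposes this.
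3. The batches used for the final CDF estimate are unrepresentative.

In model (1), $G(\cdot|x)$ is a product of $k-1$ CDFs that are each $L$-Lipschitz, so it is $kL$-Lipschitz. Applying the theorem to each bidder in turn, with $kL$ and $\delta/k$ in place of $L$ and $\delta$, answers the question of Blum et al.

**Corollary 3.1** (Learnability of model (1)). *Suppose that $\|X\|\le1$, $\|w_i\|\le1$, and all bids lie in $[0,1]$. Suppose also that $X,Z_1,\dots,Z_k$ are independent and that each $Z_i$ has an $L$-Lipschitz CDF. Then $\widetilde O(kd^{19/2}\varepsilon^{-3}\alpha^{-6}\gamma^{-6})$ auctions and polynomial time suffice to find, with probability at least $1-\delta$, an $(\varepsilon,\gamma,\alpha)$-accurate pair for every bidder. The hidden factor is polylogarithmic in $kdL/(\varepsilon\alpha\gamma\delta)$.*

Replacing $\alpha$ by $\alpha/k$ makes all $k$ predictions accurate on a common set of items of probability at least $1-\alpha$.

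**Near-optimality.** The next result shows what is unavoidable even without competition. Part (a) is a standard bound for threshold queries, proved by the argument of Kleinberg & Leighton (2003). We include it for completeness.

**Proposition 3.1** (Lower bounds). *Let $\varepsilon\le1/48$, $\gamma\le1/2$, and $\alpha\le1/4$. Suppose that a learner uses $n$ auctions and is $(\varepsilon,\gamma,\alpha)$-accurate with probability at least $3/4$ on every one-bidder instance satisfying A1–A3.*

*(a) If $L\ge2$, then $n\ge1/(4608\,\varepsilon^3)$.*

*(b) If $L\ge1024d$, then $n\ge\frac38d\log_2L$.*

*(c) If the reserves do not depend on earlier outcomes, then $n\ge\frac38\lfloor L\rfloor-\frac12$.*

**Example 3.1** (Competing risks with one inspection). Read $1-V$ as the time at which one component of a device fails, and $1-R$ as the first failure time among the other components. Each device is inspected once, at a time of our choosing. The inspection reveals whether it has failed and which component failed first. Theorem 3.1 learns a linear model with unknown noise for the first component without modeling the others.

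## 4 Conclusions

Winner identities suffice to learn bidder-specific linear valuations and bidder-specific noise distributions in polynomial time, and features do not change the exponent of $\varepsilon$. Our upper and lower bounds remain far apart in $d$, and we have not determined the best dependence on $\alpha$ and $\gamma$. It would be interesting to know whether the cost of features can be made additive, and whether a similar guarantee holds for adversarially chosen items.

## A Analysis Outline

Throughout, $C$ and $c$ are positive absolute constants that may change between lines. They do not depend on $\ell_0$, which is chosen last. The logarithms of $d$, $L$, $m$, $1/\tau$, and $1/r_0$ are all at most $C\ell$. Items $X$ and $Y$ are independent draws from $P$.

Fix a candidate $w$, and measure prices for item $x$ relative to $\langle w,x\rangle$. With $u_x:=\langle w^*-w,x\rangle$, define
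$$F_x(s):=F(s-u_x),\quad G_x(s):=G(s+\langle w,x\rangle\,|\,x),\quad H_x:=F_xG_x,\quad A_x(s):=\int_s^\infty G_x\,dF_x .$$
In a batch at $(w,s)$, item $x$ is unsold with probability $H_x(s)$ and is won by the target with probability $A_x(s)$. Write $\overline H:=\mathbb EH_X$ and $\overline A:=\mathbb EA_X$. As measures, $0\le d(-A_x)\le dH_x$.

If $w=w^*$, then $F_x$ is the same for all items, although $H_x$ and $A_x$ are not. To test this we compare two items through
$$g_s(x,y):=\int_s^\infty H_y\,d(-A_x)-\int_s^\infty H_x\,d(-A_y).$$
Whatever the rivals do, the sign of $g_s$ agrees with that of
$$\Delta:=u_x-u_y=\langle w^*-w,x-y\rangle .$$
Also, $g_s$ is bilinear in the outcome probabilities of the two items. We can therefore estimate
$$v_s:=\mathbb E[g_s(X,Y)\psi(X,Y)]$$
without seeing any item twice. Each $v_s$ defines a halfspace through $w$ that contains $w^*$.

The main work is to show that some $v_s$ is long when $w$ predicts poorly. We measure the discrepancy of a pair by
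$$D(x,y):=\sup_t H_x(t)H_y(t)\Big|\log\frac{F_y(t)}{F_x(t)}\Big|,$$
where the product is taken to be $0$ if $H_x(t)H_y(t)=0$. Let
$$\mathcal D(w):=\mathbb E\,D(X,Y),\qquad \mathcal G(w):=\sup_s\mathbb E|g_s(X,Y)|.$$

There are two difficulties. First, different pairs attain their discrepancy at different prices, while a contrast uses one truncation point $s$ for all pairs. We show that this costs only a factor $\ell^3$, which is what preserves the exponent of $\varepsilon$. Second, the terms of $v_s$ can cancel if the informative pairs have $|\Delta|$ tiny compared with $\|B^\top(x-y)\|$. The Gaussian perturbation makes this unlikely.

## B Proof of Theorem 3.1

We state seven lemmas, deduce the theorem, and then prove the lemmas in Appendices B.1–B.7. Let $\omega(t):=2t\log(e/t)$ with $\omega(0)=0$. This function is increasing and concave on $[0,1]$.

**Lemma B.1.** *For all $w$, $x$, $y$, and $s$:*

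*(a) $g_s\Delta\ge0$.*

*(b) $|g_s|\le\omega(D)$.*

*(c) $D\le\min\{1/e,L|\Delta|\}$. For fixed $x$ and $y$, $D$ depends on $w$ only through $\Delta$. It is nondecreasing on $\Delta\ge0$ and nonincreasing on $\Delta\le0$.*

The next lemma says that one truncation point is enough.

**Lemma B.2.** *If $\|w\|\le2$, then $\mathcal D(w)\le\tau/4+C\ell^3\mathcal G(w)$.*

Now fix $(\mu,B)$, let $w=\mu+\rho B\xi$, and put $\kappa:=\ell^{-7}$. Call a pair of items *thin* if $\|B^\top(x-y)\|<\eta$. Call it *close* if it is not thin and $|\Delta|\le\kappa\rho\|B^\top(x-y)\|$. Let $\mathcal D_{\rm close}(w):=\mathbb E[D(X,Y)\mathbf 1\{\text{close}\}]$, with the expectation over the items only.

**Lemma B.3.** *We have $\mathbb P_\xi\big(\mathcal D(w)\ge\tau/2\text{ and }\mathcal D_{\rm close}(w)>\mathcal D(w)/\ell^5\big)\le1/10$.*

Call the center $\mu$ *good* if $\|\mu\|\le2$ and $\mathcal D(\mu)\le\tau$. Call a draw $\xi$ *revealing* if $\|\xi\|\le\ell\sqrt d$ and, in addition, either $\|w\|>2$ or $\sup_s\|v_s\|\ge2\beta$.

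**Lemma B.4.** *If the ellipsoid contains $w^*$ and its center is not good, then $\xi$ is revealing with probability at least $1/3$.*

The remaining lemmas handle sampling error, the cuts, and the output.

**Lemma B.5.** *Fix $B$ and $w$ with $\|w\|\le2$. With probability at least $1-e^{-c\ell^2}$, for all $j$,*
$$\Big|\overline H(s_j)-\frac jm\Big|\le\frac1{4m},\qquad\|\widehat v_j-v_{s_j}\|\le\frac Cm,\qquad\max_l\|\widehat v_l\|\ge\sup_s\|v_s\|-\frac Cm. \tag{5}$$

**Lemma B.6.** *Suppose that the ellipsoid contains the ball $\mathcal K$ of radius $r_0$ around $w^*$, and that (5) holds if the current trial computes contrasts. If the trial makes a cut, then the new ellipsoid contains $\mathcal K$, and its volume is at most $e^{-1/(11d)}$ times the old volume.*

**Lemma B.7.** *If $\widehat w$ is good, then $(\widehat w,\widehat F)$ is $(\varepsilon,\gamma,\alpha)$-accurate with probability at least $1-e^{-c\ell^2}$.*

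The search visits at most $T+1\le Cd^2\ell$ ellipsoids and makes at most $\ell^2$ trials at each. We may regard the $\ell^2$ Gaussian draws for an ellipsoid as being made when it is first visited. The bad events are:

- Condition (5) fails in some trial that computes contrasts.
- Some visited ellipsoid contains $w^*$, has a center that is not good, and receives no revealing draw.
- The returned center is good but the output is not accurate.

By Lemmas B.5, B.4, and B.7, their total probability is at most
$$(T+1)\big(\ell^2e^{-c\ell^2}+(2/3)^{\ell^2}\big)+e^{-c\ell^2}\le e^{-\ell}\le\delta .$$

Suppose that none of them happens. The initial ellipsoid contains $\mathcal K$, so by Lemma B.6 every ellipsoid does. Comparing volumes, the number of cuts is at most $11d\cdot d\log(2/r_0)=T$, so the search does not give up. By (5), every revealing draw causes a cut, because $2\beta-C/m\ge\beta$. Hence the search can stop only at a good center, and the output is accurate.

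Each trial, and the final step, uses at most $Cm\ell$ batches. The total number of auctions is at most $Cd^2\ell^3\cdot m\ell\cdot m^2\ell^2$. Since $m=\lceil\ell^{14}d^{5/2}/\tau\rceil$, this gives the stated bound. Evaluating (2)–(4) directly takes polynomial time. $\square$

### B.1 Proof of Lemma B.1

Swapping $x$ and $y$ negates $g_s$ and $\Delta$ and preserves $D$, so assume $\Delta\ge0$. The function $J:=H_xH_y$ is a continuous CDF. Let $t_0$ be the largest point at which it vanishes. For $t>t_0$, put $\varphi(t):=\log(F_y(t)/F_x(t))$. Since $J\le F_x\le F_y$,
$$0\le\varphi\le\log(1/J). \tag{6}$$

By definition, $g_s$ is the mass that the signed measure $G_xG_y(F_y\,dF_x-F_x\,dF_y)$ gives to $(s,\infty)$. On $(-\infty,t_0]$ this measure is zero, because one of $F_x,F_y,G_x,G_y$ vanishes identically there. On $(t_0,\infty)$ it equals $-J\,d\varphi$. We have $\varphi(t)=0$ for large $t$, and (6) shows that $J\varphi\to0$ as $t\downarrow t_0$. Integration by parts gives
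$$g_s=J(s)\varphi(s)+\int_s^\infty\varphi\,dJ, \tag{7}$$
where the first term is $0$ for $s\le t_0$. This proves (a).

From (6) we get $D\le1/e$. Using both (6) and $\varphi\le D/J$ in (7),
$$g_s\le D+\int_0^D\log\frac1z\,dz+\int_D^1\frac Dz\,dz=\omega(D),$$
which proves (b).

For (c), let $H^*_x(t):=H(t+\langle w^*,x\rangle|x)$. This function does not depend on $w$, and $H_x(s)=H_x^*(s-u_x)$. Therefore
$$D=\sup_{t:\,F(t)>0}H^*_x(t)\,H^*_y(t+\Delta)\log\frac{F(t+\Delta)}{F(t)}. \tag{8}$$
Each term in the supremum is nondecreasing in $\Delta$. Since $H^*_x\le F$ and $\log z\le z-1$, each term is at most $F(t+\Delta)-F(t)\le L\Delta$. $\square$

### B.2 Proof of Lemma B.2

Write $\mathcal G=\mathcal G(w)$. We group the pairs by two dyadic scales and then bound each group.

*Grouping the pairs.* Consider a pair with $\Delta>0$ and $D>\tau/8$. Then $\tau/(8L)<\Delta\le6$. Choose $t$ whose term in (8) is at least $D/2$, and let $\phi:=\log(F(t+\Delta)/F(t))$. Since $F(t)\le e^{-\phi}$, we have $\tau/16<\phi e^{-\phi}$, which gives $\tau/16<\phi<16/\tau$. Let $h$ and $\lambda$ be the integer powers of $2$ with $h/2<\Delta\le h$ and $\lambda\le\phi<2\lambda$. At most $C\ell^2$ values of $(h,\lambda)$ arise.

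For each such value, let $\bar t$ be the largest $t'$ with $F(t')>0$ and $F(t'+h)\ge e^\lambda F(t')$. It exists by continuity, and it depends on the pair only through $(h,\lambda)$. Define
$$\nu_{h,\lambda}(x,y):=\lambda\,H^*_x(\bar t)\,H^*_y(\bar t+\Delta).$$
The point $t$ chosen above satisfies $t\le\bar t$, so $D\le4\nu_{h,\lambda}$ for that pair. Accounting for $\Delta<0$ by symmetry,
$$\mathcal D(w)\le\frac\tau8+8\sum_{(h,\lambda)}\mathbb E\big[\nu_{h,\lambda}\mathbf 1\{h/2<\Delta\le h\}\big]. \tag{9}$$
From here on, fix $(h,\lambda)$ and write $\nu=\nu_{h,\lambda}$.

*Pairs that straddle a point.* Splitting $[\bar t,\bar t+h]$ into quarters, we find $t_1\ge\bar t$ with $F(t_1+h/4)\ge e^{\lambda/4}F(t_1)$. Take any $z\in\mathbb R$ and any pair with $u_y+h/4\le z\le u_x$. Every $t\in[t_1+z,\,t_1+u_x]$ satisfies $t-u_x\le t_1$ and $t-u_y\ge t_1+h/4$. Hence $\varphi\ge\lambda/4$ on this interval wherever $J>0$, and (7) gives
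$$g_{t_1+z}\ge\frac\lambda4J(t_1+u_x)=\frac\lambda4H_x^*(t_1)H_y^*(t_1+\Delta)\ge\frac\nu4 .$$
Consequently,
$$\mathbb E\big[\nu\,\mathbf 1\{u_Y+h/4\le z\le u_X\}\big]\le4\mathcal G\qquad\text{for every }z. \tag{10}$$

*Summing over points.* For $j\in\mathbb Z$, let $z_j:=jh/4$ and
$$\pi_j:=\mathbb E\big[\nu\,\mathbf 1\{u_Y+h/4\le z_j\le u_X,\ \Delta\le h\}\big].$$
Every pair with $h/2<\Delta\le h$ is counted in some $\pi_j$, so it suffices to bound $\sum_j\pi_j$. Define
$$a_j:=\lambda\,\mathbb E\big[H^*_X(\bar t)\mathbf 1\{u_X\ge z_j\}\big],\qquad b_j:=\mathbb E\big[H^*_Y(\bar t+h)\mathbf 1\{u_Y<z_j\}\big].$$
The sequence $b_j$ is nondecreasing in $[0,1]$, and $a_j\le\lambda F(\bar t)\le\lambda e^{-\lambda}\le1$. We claim that
$$\pi_j\le4\mathcal G,\qquad\pi_j\le a_j(b_j-b_{j-4}),\qquad a_jb_{j-4}\le4\mathcal G .$$
The first inequality follows from (10). The second uses the independence of $X$ and $Y$, since pairs counted in $\pi_j$ have $\Delta\le h$ and $z_{j-4}\le u_Y<z_j$. For the third, restrict (10) at $z=z_j$ to pairs with $u_X\ge z_j$ and $u_Y<z_{j-4}$. These pairs have $\Delta>h$, so $\nu\ge\lambda H^*_X(\bar t)H^*_Y(\bar t+h)$ on them.

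Let $\zeta:=\tau/\ell^4$. The three inequalities give
$$\pi_j(b_j+\zeta)=\pi_j(b_j-b_{j-4})+\pi_jb_{j-4}+\pi_j\zeta\le(8\mathcal G+\zeta)(b_j-b_{j-4}).$$
Using $1-1/z\le\log z$, we obtain
$$\pi_j\le(8\mathcal G+\zeta)\log\frac{b_j+\zeta}{b_{j-4}+\zeta}.$$
This telescopes along each residue class modulo $4$, so
$$\sum_j\pi_j\le4(8\mathcal G+\zeta)\log(1+1/\zeta)\le C\ell(\mathcal G+\zeta).$$
Substituting into (9) yields $\mathcal D(w)\le\tau/8+C\tau/\ell+C\ell^3\mathcal G$, which proves the lemma. $\square$

### B.3 Proof of Lemma B.3

We use Nazarov's inequality (Nazarov, 2003; Chernozhukov et al., 2017). It states that for unit vectors $q_1,\dots,q_M$, real numbers $b_1,\dots,b_M$, and $\kappa>0$,
$$\mathbb P\Big(\max_{j\le M}\,(\langle\xi,q_j\rangle-b_j)\in[0,\kappa]\Big)\le\kappa\big(\sqrt{2\log M}+2\big). \tag{11}$$

Fix an integer $2\le M\le2/\tau$. For the analysis only, draw $M$ independent triples $(X,Y,U)$, independently of $\xi$, where $U$ is uniform on $[0,1]$ and independent of the items. Call a triple *active* if $D(X,Y)>U$. Let $\mathcal E_M$ be the event that exactly one triple is active and that its pair is close. We bound $\mathbb P(\mathcal E_M)$ in two ways.

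First condition on the triples. For a pair that is not thin,
$$\chi:=\frac{\Delta}{\rho\|B^\top(X-Y)\|}$$
is an affine function of $\xi$ whose gradient is a unit vector. The pair is close exactly when $|\chi|\le\kappa$. By Lemma B.1(c), the triple is inactive exactly when $\chi$ lies in an interval with endpoints $a\le0\le b$, possibly infinite.

Collect the functions $\chi-b$ and $a-\chi$ over all non-thin triples and all finite endpoints. There are at most $2M$ of them. Those of an inactive triple are at most $0$. Those of an active close triple are at most $\kappa$, and one of them is at least $0$. On $\mathcal E_M$ their maximum therefore lies in $[0,\kappa]$, and (11) gives $\mathbb P(\mathcal E_M)\le C\kappa\sqrt\ell$.

Now condition on $\xi$ instead. Then
$$\mathbb P(\mathcal E_M\,|\,\xi)=M\,\mathcal D_{\rm close}(w)\,(1-\mathcal D(w))^{M-1}.$$
This is at least $1/(2e\ell^5)$ on the event that $1/(2M)<\mathcal D(w)\le1/M$ and $\mathcal D_{\rm close}(w)>\mathcal D(w)/\ell^5$. That event therefore has probability at most $C\kappa\ell^{11/2}$.

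As $M$ ranges over the powers of $2$ in $[2,2/\tau]$, these events cover the event in the lemma. Its probability is at most $C\kappa\ell^{13/2}=C\ell^{-1/2}\le1/10$. $\square$

### B.4 Proof of Lemma B.4

By Markov's inequality, $\mathbb P(\|\xi\|>\ell\sqrt d)\le\ell^{-2}$. The points $w^\pm:=\mu\pm\rho B\xi$ have the same distribution and have midpoint $\mu$. If $\|\mu\|>2$, then at least one of them has norm greater than $2$. In this case $\xi$ is revealing with probability at least $1/2-\ell^{-2}$.

Suppose instead that $\mathcal D(\mu)>\tau$. By Lemma B.1(c), the discrepancy of any pair at $\mu$ is at most the larger of its discrepancies at $w^+$ and $w^-$. Hence $\mathcal D(\mu)\le\mathcal D(w^+)+\mathcal D(w^-)$, and so $\mathcal D(w)\ge\tau/2$ with probability at least $1/2$. By Lemma B.3, with probability at least $1/2-1/10-\ell^{-2}\ge1/3$,
$$\|\xi\|\le\ell\sqrt d,\qquad\mathcal D(w)\ge\tau/2,\qquad\mathcal D_{\rm close}(w)\le\mathcal D(w)/\ell^5 .$$
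We show that every such $\xi$ is revealing. We may assume $\|w\|\le2$.

Let $\theta_w:=B^{-1}(w^*-w)$. Since the ellipsoid contains $w^*$, we have $\|\theta_w\|\le1+\rho\|\xi\|\le2$. Also $\Delta=\langle\theta_w,B^\top(x-y)\rangle$, so Lemma B.1(a) gives
$$\langle\theta_w,v_s\rangle=\mathbb E\Big[\frac{|g_s|\,|\Delta|}{\max\{\|B^\top(X-Y)\|,\eta\}}\Big]\ge0 . \tag{12}$$

Thin pairs have $D\le L|\Delta|\le2L\eta\le\mathcal D(w)/\ell^5$. By Lemma B.1(b) and Jensen's inequality, for every $s$,
$$\mathbb E\big[|g_s|\mathbf 1\{\text{thin or close}\}\big]\le\omega\big(2\mathcal D(w)/\ell^5\big)\le C\mathcal D(w)/\ell^4 .$$
On the other hand, Lemma B.2 gives $\mathcal G(w)\ge c\mathcal D(w)/\ell^3$. So for some $s$, the pairs that are neither thin nor close contribute at least $c\tau/\ell^3$ to $\mathbb E|g_s|$. For these pairs, the factor multiplying $|g_s|$ in (12) exceeds $\kappa\rho$. Therefore
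$$\|v_s\|\ge\tfrac12\langle\theta_w,v_s\rangle\ge c\tau\rho/\ell^{10}\ge2\beta .\qquad\square$$

### B.5 Proof of Lemma B.5

*The grid.* The function $\overline H$ is $2L$-Lipschitz, with $\overline H(-2)=0$ and $\overline H(3)=1$. By Hoeffding's inequality, a batch estimates $\overline H(s)$ to within $1/(8m)$, except with probability $2e^{-\ell^2/32}$. Take a union bound over the at most $Cm\ell$ batches.

During the $j$-th bisection, $\overline H$ is then at most $j/m+1/(8m)$ at the left endpoint and at least $j/m-1/(8m)$ at the right endpoint. Across the final interval it changes by at most $1/(8m)$. This proves the first claim in (5).

Condition on such a grid. Its points are increasing, and both $\overline H$ and $\overline A$ change by at most $2/m$ across each cell.

*Bias.* Since $\psi$ is antisymmetric,
$$v_s=2\,\mathbb E\Big[\psi(X,Y)\int_s^\infty H_Y\,d(-A_X)\Big]. \tag{13}$$
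As $\|\psi\|\le1$, the vector $v_s$ moves by at most $4/m$ within a cell. It is constant on each side of $[s_0,s_m]$. So the third claim in (5) follows from the second.

The measures $\widehat{\mathsf A}_l$ and $\widehat{\mathsf H}_l$ are independent, with means $\mathsf A_l(dx)=A_x(s_l)P(dx)$ and $\mathsf H_l(dy)=H_y(s_l)P(dy)$. Thus $\mathbb E\widehat v_j$ is (13) at $s=s_j$, with $H_Y$ replaced on each cell by its value at the right endpoint. By the independence of $X$ and $Y$,
$$\|\mathbb E\widehat v_j-v_{s_j}\|\le2\sum_l\big(\overline A(s_{l-1})-\overline A(s_l)\big)\big(\overline H(s_l)-\overline H(s_{l-1})\big)\le\frac4m .$$

*Fluctuations.* For independent centered random vectors $W_a$ in $\mathbb R^d$ and $p\ge2$, symmetrization and the Khintchine–Kahane inequality (Ledoux & Talagrand, 1991) give
$$\Big\|\sum_aW_a\Big\|_{L^p}\le C\sqrt p\,\Big(\sum_a\|W_a\|_{L^p}^2\Big)^{1/2}, \tag{14}$$
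where $\|W\|_{L^p}:=(\mathbb E\|W\|^p)^{1/p}$. Take $p=\ell^2$, so that $\sqrt{p/N}=1/m$. Write $\mathsf E_l:=\widehat{\mathsf A}_l-\mathsf A_l$ and $\mathsf E'_l:=\widehat{\mathsf H}_l-\mathsf H_l$. For any fixed positive measure $\nu$ of mass $|\nu|$, inequality (14) gives
$$\|\psi[\mathsf E_l,\nu]\|_{L^p}\le C|\nu|/m,\qquad\|\psi[\nu,\mathsf E'_l]\|_{L^p}\le C|\nu|/m. \tag{15}$$
Now decompose
$$\tfrac12(\widehat v_j-\mathbb E\widehat v_j)=\sum_{l>j}\psi[\mathsf A_{l-1}-\mathsf A_l,\mathsf E'_l]+\sum_{l>j}\psi[\mathsf E_{l-1}-\mathsf E_l,\mathsf H_l]+\sum_{l>j}\psi[\mathsf E_{l-1}-\mathsf E_l,\mathsf E'_l].$$

In the first sum, the measures $\mathsf A_{l-1}-\mathsf A_l$ are positive with total mass at most $1$. By (15), this sum has $L^p$ norm at most $C/m$.

For $j<m$, summation by parts turns the second sum into
$$\psi[\mathsf E_j,\mathsf H_{j+1}]+\sum_{j<l<m}\psi[\mathsf E_l,\mathsf H_{l+1}-\mathsf H_l]-\psi[\mathsf E_m,\mathsf H_m].$$
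The second arguments are positive measures with total mass at most $2$, so the same bound applies.

For the third sum, let $\delta_x$ be the point mass at $x$. Apply (14) conditionally on $\mathsf E'_l$, and then apply (15) with $\nu=\delta_x$. For any $l'$,
$$\mathbb E\|\psi[\mathsf E_{l'},\mathsf E'_l]\|^p\le(C/m)^p\,\mathbb E\|\psi[\delta_X,\mathsf E_l']\|^p\le(C/m)^{2p}.$$
The sum consists of at most $2m$ such terms, so its $L^p$ norm is also at most $C/m$.

By Markov's inequality, $\|\widehat v_j-\mathbb E\widehat v_j\|\le C/m$ except with probability $e^{-\ell^2}$. A union bound over $j$ finishes the proof. $\square$

### B.6 Proof of Lemma B.6

Let $w'\in\mathcal K$ and $\theta:=B^{-1}(w'-\mu)$, so that $\|\theta\|\le1$. We first show that
$$\langle B^{-1}(w'-w),q\rangle\ge-\frac{C}{\ell d}. \tag{16}$$
If $\|w\|>2$, then $\langle B^{-1}(w'-w),\widehat v\rangle=\langle w-w',w\rangle>0$ because $\|w'\|\le2$.

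Otherwise, $\widehat v$ is a contrast of length at least $\beta$. Identity (12) holds for every $w$, and $\|\theta_w\|\le2$. Together with (5), this gives
$$\langle\theta_w,q\rangle\ge-\frac{C}{m\beta}\ge-\frac C{\ell d}.$$
By (2), we can write $\widehat v=B^\top z$ with $\|z\|\le8m/\eta$. Hence
$$|\langle B^{-1}(w'-w^*),q\rangle|\le\frac{r_0\|z\|}{\beta}\le\frac1{\ell d}.$$
These two bounds prove (16).

Since $\rho\|\xi\|\le1/(\ell d)$, it follows that $t:=\langle\theta,q\rangle\in[-1/(8d),1]$. The rest is the usual shallow-cut calculation (Grötschel et al., 1988). We have $t^2-t\le1/(4d)$, so
$$\frac{d+1}d\Big(t-\frac1{2(d+1)}\Big)^2+\|\theta-tq\|^2=\|\theta\|^2+\frac{t^2-t}d+\frac1{4d(d+1)}\le1+\frac1{2d^2}.$$
This says that $w'$ lies in the ellipsoid given by (3). The squared ratio of the new volume to the old one is
$$\frac{(1+1/(2d^2))^d}{1+1/d}\le\exp\Big(\frac1{2d}-\frac{\log2}d\Big)\le e^{-2/(11d)} .\qquad\square$$

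### B.7 Proof of Lemma B.7

We compare logarithms, and separate the error in the event probabilities from the error in the at-risk probabilities. This follows the analysis of product-limit estimators by Földes & Rejtő (1981) and, for samples pooled over feature vectors, by Chen (2019).

Take $w=\widehat w$. Let $h_0:=\alpha\gamma/2$, and choose $s_*$ with $\overline H(s_*)=h_0$. By Markov's inequality, $H_X(s_*)<\gamma$ with probability at least $1-\alpha/2$. For such items, the effective support corresponds to offsets $s>s_*$. For $s\ge s_*$, define
$$\overline\Lambda(s):=\int_s^\infty\frac{d(-\overline A)}{\overline H}.$$

*Error from pooling items.* Suppose $s\ge s_*$ and $H_x(s)\ge\gamma$. Then $-\log F_x(s)=\int_s^\infty d(-A_x)/H_x$. Let
$$\overline g(t):=\mathbb E\,g_t(x,Y)=\int_t^\infty\big(\overline H\,d(-A_x)-H_x\,d(-\overline A)\big).$$
On $[s,\infty)$, the weight $1/(H_x\overline H)$ is nonincreasing and at most $1/(\gamma h_0)$. Integration by parts and Lemma B.1(b) give
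$$\big|-\log F_x(s)-\overline\Lambda(s)\big|=\Big|\int_s^\infty\frac{d\overline g}{H_x\overline H}\Big|\le\frac{2\sup_t|\overline g(t)|}{\gamma h_0}\le\frac{2\,\mathbb E\,\omega(D(x,Y))}{\gamma h_0}.$$
The last expression does not depend on $s$. By Jensen's inequality, its mean over $x\sim P$ is at most $2\omega(\tau)/(\gamma h_0)\le C\varepsilon\alpha/\ell$. So it is at most $\varepsilon/2$ for all but an $\alpha/2$ fraction of items.

*Error from the grid and the batches.* With probability at least $1-e^{-c\ell^2}$, the grid satisfies the first claim in (5), and each batch estimates $\overline A(s_l)$ to within $1/m$. Since $\overline A$ is nonincreasing, we then also have $|\widehat a_l-\overline A(s_l)|\le1/m$ for all $l$.

Let $s\ge s_*$ lie in $[s_{j-1},s_j)$. Both $\overline H(s_{j-1})$ and $j/m$ are at least $h_0-2/m\ge h_0/2$. We pass from $\overline\Lambda(s)$ to $-\log\widehat F(s)$ in three steps:

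- Moving the lower limit of the integral to $s_{j-1}$ changes it by at most $4/(mh_0)$.
- Replacing $\overline H$ by $l/m$ on the $l$-th cell, for every $l\ge j$, changes it by at most $8/(mh_0^2)$ in total.
- Replacing each $\overline A(s_l)$ by $\widehat a_l$ changes it by at most $4/(mh_0)$ in total. This follows from summation by parts, since the weights $m/l$ decrease.

As $m\ge1/\tau$, the total error is at most $16/(mh_0^2)\le64\varepsilon/\ell^2\le\varepsilon/2$. For $s\ge s_m$, both $\overline\Lambda(s)$ and $\log\widehat F(s)$ are $0$.

Combining the two parts, for all but an $\alpha$ fraction of items and for every $s$ with $H_x(s)\ge\gamma$,
$$|\widehat F(s)-F_x(s)|\le|\log\widehat F(s)-\log F_x(s)|\le\varepsilon .$$
Substituting $s=p-\langle\widehat w,x\rangle$ gives the claim. $\square$

## C Proof of Proposition 3.1

**(a)** Let $X=0$, and let $F_0$ be the uniform CDF on $[0,1]$. The interval $[1/2,3/4]$ contains $\lfloor1/(24\varepsilon)\rfloor\ge1/(48\varepsilon)$ disjoint open intervals of length $6\varepsilon$. Under $F_0$, one of them receives at most $48\varepsilon n$ reserves in expectation. Obtain $F_1$ by adding to $F_0$ a tent of height $3\varepsilon$ on that interval. Then $F_1$ is a $2$-Lipschitz CDF.

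A reserve inside the interval contributes at most $(3\varepsilon)^2/(3/16)=48\varepsilon^2$ to the Kullback–Leibler divergence between the two transcript laws. Other reserves contribute nothing. The divergence is thus at most $2304\,n\varepsilon^3$.

No output is accurate for both $F_0$ and $F_1$, so the total variation distance between the transcript laws is at least $1/2$. Pinsker's inequality then makes the divergence at least $1/2$, which proves (a).

**(b)** Let $P$ be uniform on the standard basis vectors, and let $Z$ be uniform on $[0,1/L]$. Draw the coordinates of $w^*$ independently and uniformly from the multiples of $1/L$ in $[0,1/(2\sqrt d)]$. There are $M\ge L/(2\sqrt d)\ge16\sqrt L$ such multiples.

A prediction that is accurate at the $j$-th basis vector determines $w_j^*$. Indeed, $w^*_j$ is the largest multiple $a$ for which the predicted CDF at price $a+1/(2L)$ is below $3/4$. An accurate output therefore decodes at least $3d/4$ coordinates correctly, so each output is accurate for at most $2^dM^{d/4}$ vectors $w^*$.

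Given the items and the learner's internal randomness, there are at most $2^n$ possible outputs. Hence $3/4\le2^{n+d}M^{-3d/4}$, which gives
$$n\ge\tfrac34d\log_2M-d-1\ge\tfrac38d\log_2L .$$

**(c)** Let $X=0$, and let $Z$ be uniform on $(j/L,(j+1)/L)$, where $j$ is uniform on $\{0,\dots,\lfloor L\rfloor-1\}$. As in (b), an accurate output determines $j$.

Condition on the learner's internal randomness, which fixes the reserves. At most $n$ of the intervals contain a reserve. On the remaining intervals, the outcomes are deterministic and form at most $n+1$ distinct patterns. The success probability is therefore at most $(2n+1)/\lfloor L\rfloor$, and this must be at least $3/4$. $\square$
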